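# A short proof for the orienteering problem with time windows and large delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Orienteering Problem with Time Window and Delay (OPTiWinD), a unit-speed vehicle on $[-1,1]$ collects at most $n$ weighted requests. They appear online, at least $T$ time units apart, and each remains open for 2 time units. Demange, Ellison and Jouve determined the optimal performance and competitive ratio of deterministic algorithms for every $T\ge 1$. We give a short, self-contained proof of their theorem. The adversary follows a single rule, triggered by the position of the vehicle, and nothing about the optimal constant is needed beyond its definition. The proof also applies to centred geodesic spaces of diameter 2. A similar rule recovers their two theorems on small delays for the segment, with $n\ge3$.

## 1. Introduction and related work

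### 1.1. Defining the problem

A firefighting team learns of new fires one at a time, and each must be reached before it escapes control. Assessing a fire takes time, so successive reports are separated by a minimum delay. A team that turns towards every larger fire may arrive nowhere, while a team that never turns may miss the one that matters most.

Demange, Ellison and Jouve [2] introduced OPTiWinD to model this choice. Their main theorem [2, Theorem 2] gives the exact share of the total weight that a deterministic online algorithm can secure on a segment, when the windows are as long as the segment and the delay is at least half that length. Our purpose is to simplify its proof.

### 1.2. Related work

Without a delay, the problem is a form of the Dynamic Traveling Repair Problem [4] or the Whack-a-Mole Problem [3]. The trade-off between finishing a task and abandoning it for a heavier one also governs online interval scheduling, where Woeginger [6] obtained the optimal ratio $1/4$ for certain classes of weights.

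The closest work is the original proof in [2]. We keep three of its ideas: alternating requests preceded by a few light ones, an offline vehicle that shuttles between the endpoints, and a threshold test for changing target. The halving distances of Section 4 also come from [2]. The simplification has three parts.

- **One release rule.** The adversary of [2] follows a timetable in several stages, and the vehicle is assumed never to slow down or turn between releases. Our adversary waits until the vehicle is almost at its target, and works against arbitrary trajectories. It also respects the delay by construction, whereas the timetable needs a small adjustment for some $T$. (For $n=3$ and $T=1.49$, it has releases at times $2.49$ and $23/6$.)
- **No analysis of the constant.** The proof in [2] uses an appendix, based on a linear recurrence with complex roots, to obtain an extremal weight vector and a lower bound of $1/4$. We need neither.
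- **Decisions from weights alone.** After an initial stage, our algorithm chooses its target without asking which requests are served or reachable. It cuts the sequence of weights into blocks, and each block pays for itself.

## 2. Preliminaries

### 2.1. Definitions and notations

Except in Section 5, the vehicle moves in $[-1,1]$. It starts from $0$ at time $0$ and has speed at most 1. The request $f_i$ has a location $x_i$, a release time $t_i\ge0$ and a weight $w_i>0$. It is *served* if the vehicle visits $x_i$ during $[t_i,t_i+2]$. The set $\mathcal I_{n,T}$ consists of the non-empty instances with at most $n$ requests and $t_{i+1}\ge t_i+T$ for all $i$.

A released request $f_i$ is *reachable* at time $t$ if the vehicle is within distance $t_i+2-t$ of $x_i$. Every request is reachable when released. By the speed limit, a request that ceases to be reachable never becomes reachable again.

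### 2.2. Performance and competitive ratio

Online algorithms are deterministic. They know $n$ and $T$, and discover each request at its release. The *performance* of an algorithm is the infimum over $\mathcal I_{n,T}$ of the weight it serves divided by the total weight. Its *competitive ratio* is defined in the same way, with the best offline weight as denominator. Let $\lambda(n,T)$ and $\gamma(n,T)$ be the respective suprema over all algorithms. Then
$$\lambda(n,T)\le\gamma(n,T)\le1,$$
and both quantities are non-decreasing in $T$.

The position at time $t$ does not depend on requests released at time $t$ or later. An adversary may therefore watch the vehicle and release requests in response. Against a given algorithm, this produces a fixed instance. Both adversaries below start with a request at $-1$ at time 1. By symmetry, we assume that the vehicle is then in $[0,1]$.

For a vector $\delta$ of $m$ positive weights, write $S_j=\delta_1+\dots+\delta_j$ for $j\le m$, and put $S_{m+1}=S_m$. The constant of [2] is
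$$\alpha_m=\inf_\delta R(\delta),\qquad\text{where}\quad R(\delta)=\max_{1\le j\le m}\frac{\delta_j}{S_{j+1}}.$$
In particular, $\alpha_1=1$.

### 2.3. Summary of results

Table 1 lists the results of [2] that we reprove. Its last two rows form the main theorem, whose whole proof is in Section 3. The appendix shows that $\alpha_m=1/\bigl(4\cos^2\frac{\pi}{m+2}\bigr)$, a formula that the other proofs do not use.

| Requests | Delay | Result |
|---|---|---|
| $n\ge3$ | $0\le T<T_1=\frac1{2^{n-1}-2}$ | $\gamma=1/n$ |
| $n\ge3$ | $0\le T<T_0=\frac1{2^{n-3}+1}$ | $\lambda=1/n$ |
| $n\ge2$ | $1\le T\le2-\frac1{n-1}$ | $\lambda=\gamma=\alpha_{n-\lfloor1/(2-T)\rfloor}$ (\*) |
| $n\ge2$ | $T\ge2-\frac1{n-1}$ | $\lambda=\gamma=1$ (\*) |

*Table 1: Results on the segment. Starred rows are also proved for centred geodesic spaces of diameter 2.*

## 3. OPTiWinD with Large Delays

**Theorem 1** ([2, Theorem 2]). *Let $n\ge2$. If $1\le T\le2-\frac1{n-1}$, then*
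$$\lambda(n,T)=\gamma(n,T)=\alpha_{n-\lfloor 1/(2-T)\rfloor}.$$
*If $T\ge2-\frac1{n-1}$, then $\lambda(n,T)=\gamma(n,T)=1$.*

*Proof.* The second statement follows from the first at $T=2-\frac1{n-1}$, by monotonicity. For the first, put $k=\lfloor1/(2-T)\rfloor$ and $m=n-k$. Then $1\le k<n$ and
$$k(2-T)\le1<(k+1)(2-T).\tag{1}$$

**1. The adversary: $\gamma(n,T)\le\alpha_m$.**

Fix an algorithm and any vector $\delta$ of $m$ positive weights. By (1), every sufficiently small $\epsilon>0$ satisfies
$$2n\epsilon\le1\quad\text{and}\quad(k+1)\sigma\ge1,\qquad\text{where }\sigma=2-T-2\epsilon.$$
Set $x_i=(-1)^i$ and $t_1=1$. The weights are $w_{k+j}=\delta_j$ for $1\le j\le m$, and $w_i=\epsilon w_{i+1}$ for $i\le k$. Call the first $k$ requests *light* and the others *heavy*.

Once $f_i$ is released, let $u_i$ be the first time, from $t_i$ on, at which the vehicle is within distance $\epsilon$ of $x_i$ (with $u_i=\infty$ if there is none).

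> **Rule.** If $i<n$ and $f_i$ is reachable at time $u_i$, release $f_{i+1}$ at time $t_{i+1}=\max(t_i+T,\,u_i)$. Otherwise stop.

The instance belongs to $\mathcal I_{n,T}$. A request $f_i$ can be served only if it is reachable at $u_i$, so *every served request $f_i$ with $i<n$ has a successor*. Since the locations alternate,
$$u_1\ge2-2\epsilon,\qquad u_{i+1}\ge u_i+2-2\epsilon.\tag{2}$$

*(a) An offline vehicle serves everything.* The rule gives $t_{i+1}\le t_i+2$, and (2) gives $t_{i+1}\ge u_i\ge i(2-2\epsilon)\ge2i-1$. Hence $2i-3\le t_i\le2i-1$. A vehicle that visits $(-1)^i$ at time $2i-1$, for each $i$, serves all requests.

*(b) Every heavy request satisfies $u_i\ge t_i+T$.* Put $\ell_i=u_i-t_i$. By (2), $\ell_1\ge1-2\epsilon$ and
$$\ell_{i+1}\ge u_i+T+\sigma-\max(t_i+T,u_i)=\min(\ell_i,T)+\sigma.$$
Thus, for $i>k$, we have $\ell_i\ge\min(T,\,1-2\epsilon+k\sigma)$. This minimum is $T$, because $k\sigma\ge1-\sigma$. In particular $u_i>t_i$, so at time $u_i$ the vehicle is at distance exactly $\epsilon$ from $x_i$.

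*(c) At most one heavy request is served.* Suppose that $f_i$, with $k<i<n$, is served at time $s$. By (b), $t_{i+1}=u_i$ and $s\ge u_i+\epsilon$. Also by (b),
$$u_{i+1}\ge t_{i+1}+T\ge t_i+2T\ge t_i+2\ge s.$$
So the vehicle approaches $x_{i+1}$ only after visiting $x_i$, and
$$u_{i+1}+\epsilon\ge s+2>t_{i+1}+2.\tag{3}$$
Hence $f_{i+1}$ is not reachable at time $u_{i+1}$. It is not served, and the adversary stops.

Let $W$ be the total weight released. A served light request has a successor, so its weight is at most $\epsilon W$. If the heavy request $f_{k+j}$ is served, then it has a successor unless $j=m$, and in both cases $W\ge S_{j+1}$. By (a) and (c), the competitive ratio is at most $k\epsilon+R(\delta)$. Let $\epsilon\to0$ and take the infimum over $\delta$.

**2. The algorithm: $\lambda(n,T)\ge\alpha_m$.**

*The first $k$ requests.* The vehicle waits at $0$. When $f_i$ appears, with $i\le k$, it goes to $x_i$ and then heads back to $0$ until the next release. It always moves at full speed.

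We claim that at time $t_i$ it is within $(i-1)(2-T)$ of $0$. This holds for $i=1$. If it holds for $i\le k$, then by (1) the trip to $x_i$ takes at most $1+(i-1)(2-T)\le T$. So $f_i$ is served by the next release. The trip to $x_i$ and back to $0$ has length at most $2+(i-1)(2-T)$, of which at most $i(2-T)$ remains at time $t_{i+1}$. This proves the claim, and the first $k$ requests are all served.

*The remaining requests.* There are at most $m$ of them. Group them into consecutive blocks as follows.

> A request that arrives when no block is open starts a new block. If the open block has weights $\delta_1,\dots,\delta_j$, the next request joins it, with weight $\delta_{j+1}$. If $\delta_j\ge\alpha_m(\delta_1+\dots+\delta_{j+1})$, this request is *ignored* and the block is closed.

From time $t_{k+1}$ on, the vehicle heads for the latest request that was not ignored, and waits there. We show that it serves at least a fraction $\alpha_m$ of the weight of each block.

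- *A closed block.* Let $f_i,f_{i+1}$ be its last two requests. As $f_{i+1}$ is ignored, $f_i$ is the target at least until time $t_i+2T\ge t_i+2$. It is therefore served, and its weight suffices by the closing test.
- *A block that is never closed.* Let its weights be $\delta_1,\dots,\delta_j$, with $j\le m$. Its last request ends the instance and is served. We have $\delta_h<\alpha_mS_{h+1}$ for all $h<j$. If also $\delta_j<\alpha_mS_j$, then appending $m-j$ copies of $\delta_j$ gives a vector with $R(\delta)<\alpha_m$, contrary to the definition of $\alpha_m$. So $\delta_j\ge\alpha_mS_j$.

Summing over the first $k$ requests and the blocks gives $\lambda(n,T)\ge\alpha_m$. Since $\lambda\le\gamma$, the theorem follows. ∎

## 4. OPTiWinD with Small Delays

An adversary triggered by distance also handles small delays. One construction gives both thresholds, and includes the case $T=0$.

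**Theorem 2** ([2, Theorems 3 and 4]). *Let $n\ge3$ and $T\ge0$. If $T<T_0$, then $\lambda(n,T)=1/n$. If $T<T_1$, then $\gamma(n,T)=1/n$.*

*Proof.* A vehicle that always heads for the heaviest request released so far, preferring the earliest in a tie, serves a request of maximum weight. Hence $\gamma\ge\lambda\ge1/n$.

For the upper bounds, note that $T_1\le T_0$, and assume $T<T_0$. Define
$$d_1=1,\qquad d_i=2^{n-1-i}T+3^{n-i}\epsilon\quad(2\le i<n),\qquad d_n=\epsilon,\qquad d_{n+1}=0.$$
For small $\epsilon>0$,
$$d_i-d_{i+1}>T\quad(1\le i<n),\qquad d_i>2d_{i+1}\quad(2\le i\le n).\tag{4}$$
The hypothesis $T<T_0$ is what gives $d_1-d_2>T$.

All weights are 1, and $f_1$ appears at $-1$ at time 1.

> **Rule.** After releasing $f_i$, let $t_{i+1}$ be the first time, from $t_i$ on, at which the vehicle is within $d_{i+1}$ of a reachable request. If this time exists and $i<n$, release $f_{i+1}$ then, at the endpoint opposite that request. Otherwise stop.

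*(a) Performance.* We show by induction that, whenever $t_{i+1}$ exists, $t_{i+1}-t_i\ge d_i-d_{i+1}$, and exactly one of $f_1,\dots,f_i$ is reachable at $t_{i+1}$, at distance exactly $d_{i+1}$. This is clear for $i=1$.

For $i\ge2$, exactly two requests are reachable at $t_i$. They lie at opposite endpoints, at distances $d_i$ and $2-d_i\ge d_i$, and both expire by $t_i+2$. Coming within $d_{i+1}$ of either takes at least $d_i-d_{i+1}$, and first happens at distance exactly $d_{i+1}$. Reaching the other takes a further $2-d_{i+1}$. By (4) the total exceeds 2, so the other request is lost. This completes the induction.

The delay is therefore respected. Nothing is served unless $t_{n+1}$ exists, in which case $n$ requests are released and exactly one is served. Thus $\lambda(n,T)\le1/n$.

*(b) Competitive ratio.* Suppose that $T<T_1$. For small $\epsilon$,
$$2(d_2+\dots+d_n)=(2^{n-1}-2)T+O(\epsilon)\le1.$$
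Put $a_1=1$. Let $a_{i+1}=a_i$ if $x_{i+1}=x_i$, and $a_{i+1}=a_i+2$ otherwise. The offline vehicle of Section 3 is at $x_i$ at time $a_i$, so it suffices to prove $0\le a_i-t_i\le2$.

When $f_{i+1}$ appears, some $f_j$ with $j\le i$ is reachable at the opposite endpoint. By induction, $t_{i+1}\le t_j+2\le a_j+2\le a_{i+1}$. This is the first inequality.

For the second, $a_2-t_2\le1+d_2$. If $i\ge2$ and $x_{i+1}\ne x_i$, the online vehicle travels at least $2-d_i-d_{i+1}$ between $t_i$ and $t_{i+1}$. So $a_i-t_i$ increases by at most $d_i+d_{i+1}$ at such a step, and it does not increase when $x_{i+1}=x_i$. Hence $a_i-t_i\le1+2(d_2+\dots+d_n)\le2$.

All requests can be served offline, and (a) gives $\gamma(n,T)\le1/n$. ∎

## 5. Generalisation to Geodesic Metric Spaces

A metric space is *geodesic* if any two points are joined by a path whose length is their distance. Following [2], such a space of diameter 2 is *centred* if every point is within distance 1 of the starting point $O$. The next extension is also due to [2].

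**Theorem 3.** *Theorem 1 holds in every centred geodesic metric space of diameter 2.*

*Proof.* The algorithm and its analysis are unchanged, with $O$ in place of $0$.

For the adversary, choose points $A,B$ at distance $D>2-\epsilon$. Name them so that the vehicle is at distance at least $D/2$ from $A$ at time 1. Place the odd requests at $A$ and the even ones at $B$.

Then (2) holds with $3\epsilon$ in place of $2\epsilon$. With the same replacement in the choice of $\epsilon$ and $\sigma$, steps (a) and (b) remain valid. The offline vehicle can be at $A$ at time 1 because the space is centred. In step (c), inequality (3) becomes
$$u_{i+1}+\epsilon\ge s+D\ge t_{i+1}+\epsilon+D>t_{i+1}+2.$$
The rest is identical. ∎

## 6. Conclusion

For large delays, an adversary that waits for the vehicle to approach its target reduces the game to the choice of one weight from a sequence. The constant $\alpha_m$ is the value of that choice, and both bounds follow directly from its definition. We have not revisited the results of [2] on medium delays, including the tightness of $T_0$ and $T_1$ and the detailed analysis of $n\le4$.

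## Appendix

The first four values of $\alpha_m$ and its limit are computed in [2]. They all follow from one formula. The constant below and the comparison used to prove it are classical in the theory of chain sequences [1, 5].

**Proposition 1.** *For every $m\ge1$,*
$$\alpha_m=\frac1{4\cos^2\frac\pi{m+2}}.$$

*Proof.* Put $\theta=\pi/(m+2)$, $c=2\cos\theta$ and $P_j=c^j\sin j\theta$. Then $P_0=0$, and $P_j>0$ for $1\le j\le m+1$. The addition formula for the sine gives
$$P_j-P_{j-1}=c^{-2}P_{j+1}\quad(1\le j\le m),\qquad P_{m+1}=P_m.$$
The weights $\delta_j=P_j-P_{j-1}$ are therefore positive and satisfy $R(\delta)=c^{-2}$.

Suppose that some vector has $R(\delta)<c^{-2}$. With $S_0=0$, put $r_j=S_j/S_{j+1}$ and $p_j=P_j/P_{j+1}$. For $1\le j\le m$,
$$(1-r_{j-1})\,r_j=\frac{\delta_j}{S_{j+1}}<c^{-2}=(1-p_{j-1})\,p_j.$$
Since $r_0=p_0=0$ and $p_{j-1}<1$, induction gives $r_j<p_j$ for $1\le j\le m$. But $r_m=p_m=1$, a contradiction. ∎

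Thus $(\alpha_m)$ begins $1,\ \frac12,\ \frac{3-\sqrt5}2,\ \frac13$ and decreases to $\frac14$.
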